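# A Short Proof of Strong Convergence of an Inertial Method for Split Equality Equilibrium and Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Zegeye, Sangago, Zegeye, Woldeamanuel and Kaelo. It concerns split equality problems with generalized mixed equilibrium constraints and multi-valued quasi-Bregman nonexpansive mappings in reflexive Banach spaces. We assume solvability, demiclosedness, everywhere defined resolvents, and strongly convex Bregman functions whose gradients are uniformly continuous on bounded sets. Three conditions of the published statement are taken in the form that its original proof uses, and examples show that the theorem fails with any one of them as printed. The proof consists of one descent inequality and one weak compactness argument. It needs no preliminary bound on the iterates, no auxiliary lemma on real sequences, and no strong convexity of the conjugate functions.

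*2020 Mathematics Subject Classification.* 47J25, 47H04, 47H05, 47H10.

*Key words and phrases.* Halpern iteration; inertial method; Bregman distance; split equality problem; equilibrium problem.

## 1. Introduction

Equilibrium problems, in the form studied by Blum and Oettli [5], treat convex minimization and variational inequalities together. Split problems, which go back to Censor and Elfving [6], link constraints in different spaces through linear operators. In Moudafi's split equality problem [13], two constrained unknowns $x$ and $y$ must satisfy $Sx=Ky$. Here each unknown must also solve finitely many equilibrium and fixed point problems.

We first fix the terminology. Let $Q$ be a nonempty closed convex subset of a reflexive real Banach space $X$. A bi-function $H:Q\times Q\to\mathbb R$ is *monotone* if $H(x,y)+H(y,x)\le0$ for all $x,y\in Q$. Its set of equilibria is
$$EP(H)=\{p\in Q: H(p,y)\ge0\ \text{ for all } y\in Q\}.$$
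The *generalized mixed equilibrium problem* is the case
$$H(x,y)=F(x,y)+\varphi(y)-\varphi(x)+\langle y-x,Bx\rangle, \tag{1.1}$$
where $F$ is a monotone bi-function with $F(x,x)=0$, the mapping $B:Q\to X^*$ is monotone, and $\varphi:Q\to\mathbb R$. Such an $H$ is monotone and vanishes on the diagonal.

**Definition 1.1.** Let $\mu>0$. A Fréchet differentiable function $\psi:X\to\mathbb R$ is *$\mu$-admissible* if $\nabla\psi$ is uniformly continuous on bounded sets and
$$D_\psi(y,x):=\psi(y)-\psi(x)-\langle y-x,\nabla\psi(x)\rangle\ge\frac\mu2\|y-x\|^2\qquad(x,y\in X). \tag{1.2}$$

**Definition 1.2.** Let $T$ assign a nonempty subset of $Q$ to each point of $Q$, and put $F(T)=\{p:p\in Tp\}$. The mapping $T$ is *quasi-Bregman nonexpansive* if $F(T)\neq\emptyset$ and
$$D_\psi(p,v)\le D_\psi(p,x)\qquad(p\in F(T),\ x\in Q,\ v\in Tx). \tag{1.3}$$
We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup z$, $v_n\in Tx_n$ and $\|x_n-v_n\|\to0$ imply $z\in F(T)$.

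The methods considered here descend from Halpern's iteration [9]. The following theorem of Aoyama, Kimura and Kohsaka represents the established approach. We quote it only for comparison; $P^\psi$ denotes the Bregman projection.

**Theorem 1.1** ([1, Theorem 4.1]). *Let $X$ be smooth and uniformly convex, $\psi=\frac12\|\cdot\|^2$ and $J=\nabla\psi$. Let $S_n:Q\to X$ form a strongly relatively nonexpansive sequence satisfying condition (Z), in the sense of [1], with common fixed point set $\mathcal F\ne\emptyset$. If $\lambda_n\in(0,1]$, $\lambda_n\to0$, $\sum\lambda_n=\infty$, $w\in X$ and $x_1\in Q$, then the sequence*
$$x_{n+1}=P_Q^\psi J^{-1}\big(\lambda_nJw+(1-\lambda_n)JS_nx_n\big)$$
*converges strongly to $P^\psi_{\mathcal F}w$.*

Its proof first bounds the iterates and then treats two cases, using lemmas on real sequences due to Xu [17] and Maingé [10]. Shahzad and Zegeye [16] studied an anchored scheme for multi-valued mappings and Bregman distances. Zegeye, Sangago, Zegeye, Woldeamanuel and Kaelo [18, Theorem 3.1] combined a scheme of that type with inertia, a split equality step and equilibrium resolvents.

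The proof in [18], the only one of that theorem known to us, also begins with a boundedness lemma. It then derives a second system of estimates, follows the residuals one at a time, and applies a lemma of Saejung and Yotkaew [15]. It occupies displays (3.8)–(3.68) of that paper, after a list of eight quoted lemmas.

**Question 1.** *Can the theorem of [18] be deduced from a single estimate, without first proving that the iterates are bounded?*

We show that it can, once the printed statement is corrected as in Remark 3.1. Three observations shorten the argument.

1. Estimating the anchoring step at its output produces a negative quadratic term that dominates the linear errors. This gives boundedness along the only subsequence where it is needed.
2. One number controls all the residuals: the diameter of the set of points computed in an iteration, plus the defect in the linear constraint.
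3. Every step, including the two averaging steps, is estimated by the three-point identity. No inequality for the conjugate functions is needed.

Several ingredients are borrowed. Passing to a product space is a classical device (see Pierra [14]), and [18] uses it to identify the limit. Examining only the indices at which the distance fails to decrease is the idea of [10] and [15]. The sources of the remaining tools are named in Section 2, where we prove what we use.

## 2. Preliminaries

Let $\psi$ be $\mu$-admissible on $X$, and write $\hat x=\nabla\psi(x)$. Adding two instances of (1.2) gives
$$\langle x-y,\hat x-\hat y\rangle\ge\mu\|x-y\|^2. \tag{2.1}$$
For $\xi\in X^*$, the function $\psi-\xi$ is continuous, strictly convex and coercive. By reflexivity, it has a unique minimizer on each nonempty closed convex set. Hence $\nabla\psi:X\to X^*$ is a bijection, whose inverse is written $\nabla\psi^*$ as usual. Likewise, $D_\psi(\cdot,x)$ has a unique minimizer $z=P_Q^\psi x$ on $Q$, and its first-order condition is
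$$\langle y-z,\hat x-\hat z\rangle\le0\qquad(y\in Q). \tag{2.2}$$

Expanding the definition of $D_\psi$ gives the three-point identity [7],
$$D_\psi(p,y)=D_\psi(p,x)-D_\psi(y,x)+\langle y-p,\hat y-\hat x\rangle.$$
Therefore
$$D_\psi(p,y)\le D_\psi(p,x)-\frac\mu2\|y-x\|^2+\langle y-p,\hat y-\hat x\rangle. \tag{2.3}$$
If $\hat y=\sum_i c_i\hat x_i$ is a convex combination, then averaging (2.3) over $x=x_i$ cancels the last term:
$$D_\psi(p,y)\le\sum_i c_i\Big(D_\psi(p,x_i)-\frac\mu2\|y-x_i\|^2\Big). \tag{2.4}$$

The next two lemmas describe solution sets by affine inequalities, in the manner of [4].

**Lemma 2.1.** *If $T$ is quasi-Bregman nonexpansive, then $F(T)$ is closed and convex.*

*Proof.* A point $p\in Q$ lies in $F(T)$ exactly when $D_\psi(p,v)-D_\psi(p,x)\le0$ for all $x\in Q$ and $v\in Tx$. Necessity is (1.3), and for sufficiency the choice $x=p$ forces $v=p$. Each of these differences is a continuous affine function of $p$. ∎

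We say that a monotone bi-function $H$ *has resolvents* if, for all $x\in X$ and $r>0$, some $z\in Q$ satisfies
$$H(z,y)+\frac1r\langle y-z,\hat z-\hat x\rangle\ge0\qquad(y\in Q). \tag{2.5}$$
Suppose that $z$ and $z'$ correspond to $(x,r)$ and $(x',r')$. Testing each inequality at the other point and adding, we get
$$\Big\langle z-z',\ \frac{\hat x-\hat z}{r}-\frac{\hat x'-\hat z'}{r'}\Big\rangle\ge0. \tag{2.6}$$
By (2.1), the solution $z$ of (2.5) is therefore unique. We denote it by $R_H^rx$. It is immediate from (2.5) that $R_H^rp=p$ if and only if $p\in EP(H)$.

The following argument is Minty's [12]. See [2] for the relation between bi-functions and monotone operators.

**Lemma 2.2.** *Let $H$ be monotone and have resolvents.*

(i) *Fix $r>0$. A point $p\in X$ belongs to $EP(H)$ if and only if*
$$\langle z-p,\hat z-\hat x\rangle\le0\quad\text{whenever } x\in X \text{ and } z=R_H^rx. \tag{2.7}$$
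*In particular, $EP(H)$ is closed and convex.*

(ii) *If $d_n\rightharpoonup p$, $\inf r_n>0$ and $\|d_n-R_H^{r_n}d_n\|\to0$, then $p\in EP(H)$.*

*Proof.* (i) If $p\in EP(H)$, take $x'=z'=p$ in (2.6). Conversely, (2.7) with $x=p$ gives $R_H^rp=p$ by (2.1).

(ii) Put $t_n=R_H^{r_n}d_n$. Then $t_n\rightharpoonup p$, and $(\hat d_n-\hat t_n)/r_n\to0$ in norm because $\nabla\psi$ is uniformly continuous on bounded sets. Take $(x',r',z')=(d_n,r_n,t_n)$ in (2.6) and let $n\to\infty$. This gives (2.7). ∎

## 3. Main Result

Unless stated otherwise, $i$ ranges over $1,\dots,N$.

**Assumptions**

- **(C1)** $E_1,E_2,E$ are reflexive real Banach spaces. The sets $C\subseteq E_1$ and $D\subseteq E_2$ are nonempty, closed and convex. The operators $S:E_1\to E$ and $K:E_2\to E$ are bounded and linear.
- **(C2)** $f:E_1\to\mathbb R$ and $g:E_2\to\mathbb R$ are $\mu$-admissible. All Bregman notions refer to $f$ on $E_1$ and to $g$ on $E_2$.
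- **(C3)** $T_i$ and $G_i$ are multi-valued quasi-Bregman nonexpansive mappings on $C$ and $D$, respectively, and $I-T_i$, $I-G_i$ are demiclosed at zero.
- **(C4)** $H_{1,i}$ and $H_{2,i}$ are monotone bi-functions on $C$ and $D$ that vanish on the diagonal, for instance of the form (1.1). They have resolvents.
- **(C5)** The following set is nonempty:
$$\Omega=\Big\{(p,q): p\in\bigcap_i\big(EP(H_{1,i})\cap F(T_i)\big),\ q\in\bigcap_i\big(EP(H_{2,i})\cap F(G_i)\big),\ Sp=Kq\Big\}.$$
- **(C6)** $\alpha_{i,n}\ge\alpha>0$ for $0\le i\le N$, and $\sum_{i=0}^N\alpha_{i,n}=1$. Also $\beta_{1,i},\beta_{2,i}>0$ and $\sum_i\beta_{1,i}=\sum_i\beta_{2,i}=1$.
- **(C7)** $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Also $\chi_n\ge0$, $\chi_n/\lambda_n\to0$, $\inf r_n>0$ and $\rho>0$.

We write $J_E(y)=\{j\in E^*:\langle y,j\rangle=\|y\|^2=\|j\|^2\}$.

**Algorithm 3.1** ([18]). Fix an anchor $(w,w')$ and starting points $(x_0,y_0),(x_1,y_1)$ in $C\times D$. For $n\ge1$, proceed as follows.

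**Step 0.** Take $\sigma_n\ge0$ with
$$\sigma_n\big(\|\nabla f(x_n)-\nabla f(x_{n-1})\|+\|\nabla g(y_n)-\nabla g(y_{n-1})\|\big)\le\chi_n.$$

**Step 1.** Put
$$\begin{aligned}a_n&=\nabla f^*\big(\nabla f(x_n)+\sigma_n(\nabla f(x_n)-\nabla f(x_{n-1}))\big),\\ b_n&=\nabla g^*\big(\nabla g(y_n)+\sigma_n(\nabla g(y_n)-\nabla g(y_{n-1}))\big).\end{aligned}$$

**Step 2.** Take $j_n\in J_E(Sa_n-Kb_n)$ and $\gamma_n\ge\rho$ with
$$2\gamma_n\big(\|S^*j_n\|^2+\|K^*j_n\|^2\big)\le\mu\|Sa_n-Kb_n\|^2.$$
Such a choice always exists if $2\rho(\|S\|^2+\|K\|^2)\le\mu$.

**Step 3.** Put
$$d_n=\nabla f^*(\nabla f(a_n)-\gamma_nS^*j_n),\qquad e_n=\nabla g^*(\nabla g(b_n)+\gamma_nK^*j_n).$$

**Step 4.** Put
$$h_n=\nabla f^*\Big(\sum_i\beta_{1,i}\nabla f(R^{r_n}_{H_{1,i}}d_n)\Big),\qquad z_n=\nabla g^*\Big(\sum_i\beta_{2,i}\nabla g(R^{r_n}_{H_{2,i}}e_n)\Big).$$

**Step 5.** Put
$$\begin{aligned}u_n&=P_C^f\nabla f^*\big(\lambda_n\nabla f(w)+(1-\lambda_n)\nabla f(h_n)\big),\\ v_n&=P_D^g\nabla g^*\big(\lambda_n\nabla g(w')+(1-\lambda_n)\nabla g(z_n)\big).\end{aligned}$$

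**Step 6.** Take $w_{i,n}\in T_iu_n$ and $l_{i,n}\in G_iv_n$, and put
$$\begin{aligned}x_{n+1}&=\nabla f^*\Big(\alpha_{0,n}\nabla f(h_n)+\sum_i\alpha_{i,n}\nabla f(w_{i,n})\Big),\\ y_{n+1}&=\nabla g^*\Big(\alpha_{0,n}\nabla g(z_n)+\sum_i\alpha_{i,n}\nabla g(l_{i,n})\Big).\end{aligned}$$

**Remark 3.1.** Three conditions above are stated as the proof in [18] uses them, which differs from how they are printed there. Section 5 shows that each printed version makes the theorem false.

- (a) The weights $\beta_{1,i},\beta_{2,i}$ are positive, as asserted before [18, (3.44)]. Assumption (A8) of [18] allows zero weights.
- (b) The bound in Step 0 holds for every $n$, as used in [18, (3.12)]. The printed rule imposes it only when both coordinates have moved.
- (c) Quasi-Bregman nonexpansiveness means (1.3), as used in [18, (3.9)]. The printed definition has $D_f(x,p)$ in place of $D_f(p,x)$. See [11] on the difference between the two orders.

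In Step 2 we have also placed the parentheses as in [18, (3.19)], since the printed rule [18, (3.3)] subtracts vectors from different spaces. That paper treats $J_E$ as single-valued, so that $J_E(Kb_n-Sa_n)=-j_n$.

With these readings, our setting contains that of [18]. Strong convexity with constant $\mu$ is (1.2). Strong convexity of $f^*$ gives
$$\nu\|\nabla f(x)-\nabla f(y)\|^2\le\langle x-y,\nabla f(x)-\nabla f(y)\rangle$$
for some $\nu>0$, so $\nabla f$ is Lipschitz, and likewise $\nabla g$. Thus (C2) holds, and demiclosedness means the same for the norm and for the Bregman distance.

Existence of the resolvents is presupposed by Step 4. In [18] they are introduced, following [8], as mappings on the whole space, for continuous $B$ and convex lower semicontinuous $\varphi$. We use only their existence.

**The algorithm in the product space.** Let $X=E_1\times E_2$ with $\|(x,y)\|^2=\|x\|^2+\|y\|^2$, and set
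$$Q=C\times D,\quad\psi(x,y)=f(x)+g(y),\quad A(x,y)=Sx-Ky,\quad\mathbf T_i(x,y)=T_ix\times G_iy.$$
Then $\psi$ is $\mu$-admissible, $\nabla\psi$ and $P_Q^\psi$ act coordinatewise, and $A^*j=(S^*j,-K^*j)$. Each $\mathbf T_i$ inherits both properties in (C3).

For $m=(i,k)\in\{1,\dots,N\}^2$, set
$$\beta_m=\beta_{1,i}\beta_{2,k},\qquad \mathbf H_m\big((x,y),(x',y')\big)=H_{1,i}(x,x')+H_{2,k}(y,y').$$
Adding the two inequalities (2.5) shows that the resolvent of the monotone bi-function $\mathbf H_m$ is the pair of the two resolvents. Hence $EP(\mathbf H_m)=EP(H_{1,i})\times EP(H_{2,k})$, and
$$\Omega=\ker A\cap\bigcap_mEP(\mathbf H_m)\cap\bigcap_iF(\mathbf T_i).$$
By Lemmas 2.1 and 2.2, $\Omega$ is closed and convex.

Write $\mathbf w=(w,w')$, $\mathbf x_n=(x_n,y_n)$, $\mathbf a_n=(a_n,b_n)$, $\mathbf d_n=(d_n,e_n)$, $\mathbf h_n=(h_n,z_n)$, $\mathbf u_n=(u_n,v_n)$ and $\mathbf v_{i,n}=(w_{i,n},l_{i,n})$. The algorithm gives
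$$\begin{aligned}
&\|\hat{\mathbf a}_n-\hat{\mathbf x}_n\|\le\chi_n,\\
&\hat{\mathbf d}_n=\hat{\mathbf a}_n-\gamma_nA^*j_n, &&2\gamma_n\|A^*j_n\|^2\le\mu\|A\mathbf a_n\|^2,\\
&\hat{\mathbf h}_n=\textstyle\sum_m\beta_m\hat{\mathbf t}_{m,n}, &&\mathbf t_{m,n}:=R^{r_n}_{\mathbf H_m}\mathbf d_n,\\
&\mathbf u_n=P_Q^\psi\nabla\psi^*\big(\lambda_n\hat{\mathbf w}+(1-\lambda_n)\hat{\mathbf h}_n\big),\\
&\hat{\mathbf x}_{n+1}=\alpha_{0,n}\hat{\mathbf h}_n+\textstyle\sum_i\alpha_{i,n}\hat{\mathbf v}_{i,n}, &&\mathbf v_{i,n}\in\mathbf T_i\mathbf u_n.
\end{aligned} \tag{3.1}$$
Finally, let $\mathbf p=P_\Omega^\psi\mathbf w$ and define
$$\tau_n=D_\psi(\mathbf p,\mathbf x_n),\qquad s_n=\|\mathbf u_n-\mathbf p\|,\qquad\theta_n=\frac{(1-\alpha_{0,n})\lambda_n}{1-\lambda_n},$$
$$\Delta_n=\|A\mathbf a_n\|+\operatorname{diam}\{\mathbf x_n,\mathbf a_n,\mathbf d_n,\mathbf t_{m,n},\mathbf h_n,\mathbf u_n,\mathbf v_{i,n},\mathbf x_{n+1}:\text{ all } m,i\}.$$

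**Lemma 3.1.** *Under (C1)–(C7), there is $\kappa>0$ such that, for all $n\ge1$,*
$$\tau_{n+1}\le\tau_n-\kappa\Delta_n^2+\chi_n(\Delta_n+s_n)+\theta_n\big(\langle\mathbf u_n-\mathbf p,\hat{\mathbf w}-\hat{\mathbf p}\rangle-\mu s_n^2\big). \tag{3.2}$$

*Proof.* We drop the index $n$ and the boldface, and write $x^+=\mathbf x_{n+1}$ and $V=D_\psi(p,\cdot)$. Each line of (3.1) gives one inequality.

For the inertial step, (2.3) gives
$$V(a)\le V(x)-\frac\mu2\|a-x\|^2+\chi\|a-p\|. \tag{3.3}$$

For the split equality step, we use $Ap=0$, $\langle Aa,j\rangle=\|Aa\|^2$ and Young's inequality:
$$\begin{aligned}\langle d-p,\hat d-\hat a\rangle&=-\gamma\|Aa\|^2+\gamma\langle a-d,A^*j\rangle\\&\le-\gamma\|Aa\|^2+\frac\mu4\|d-a\|^2+\frac{\gamma^2}\mu\|A^*j\|^2.\end{aligned}$$
The last term is at most $\frac\gamma2\|Aa\|^2$, and $\gamma\ge\rho$. So (2.3) gives
$$V(d)\le V(a)-\frac\mu4\|d-a\|^2-\frac\rho2\|Aa\|^2. \tag{3.4}$$

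For the resolvent step, (2.3) and (2.7) give $V(t_m)\le V(d)-\frac\mu2\|t_m-d\|^2$. By (2.4),
$$V(h)\le V(d)-\frac\mu2\sum_m\beta_m\big(\|t_m-d\|^2+\|h-t_m\|^2\big). \tag{3.5}$$

For the anchoring step, (2.2) tested at $p\in Q$, followed by (2.1), gives
$$(1-\lambda)\langle u-p,\hat u-\hat h\rangle\le\lambda\langle u-p,\hat w-\hat u\rangle\le\lambda\big(\langle u-p,\hat w-\hat p\rangle-\mu s^2\big).$$
By (2.3),
$$V(u)\le V(h)-\frac\mu2\|u-h\|^2+\frac{\lambda}{1-\lambda}\big(\langle u-p,\hat w-\hat p\rangle-\mu s^2\big). \tag{3.6}$$

For the last step, (1.3) gives $V(v_i)\le V(u)$. By (2.4),
$$V(x^+)\le\alpha_0V(h)+(1-\alpha_0)V(u)-\frac{\mu\alpha}2\Big(\|x^+-h\|^2+\sum_i\|x^+-v_i\|^2\Big). \tag{3.7}$$

Multiply (3.6) by $1-\alpha_0$, which is at least $\alpha$, and add (3.3), (3.4), (3.5) and (3.7). All values of $V$ cancel except $V(x)$ and $V(x^+)$. Apart from $s^2$, the subtracted squares are $\|Aa\|^2$ and the squared lengths of the segments
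$$[x,a],\quad[a,d],\quad[d,t_m],\quad[t_m,h],\quad[h,u],\quad[h,x^+],\quad[x^+,v_i].$$
Their coefficients have a positive lower bound independent of $n$.

These segments connect all the points in the definition of $\Delta$. Hence $\Delta$ is at most $\|Aa\|$ plus the sum of their lengths. Their number depends only on $N$, so by the Cauchy–Schwarz inequality the subtracted squares total at least $\kappa\Delta^2$, with $\kappa>0$ independent of $n$. Since $\|a-p\|\le\Delta+s$, we obtain (3.2). ∎

**Theorem 3.1.** *Under (C1)–(C7), every sequence $\{(x_n,y_n)\}$ produced by Algorithm 3.1 converges in norm to $P_\Omega^\psi(w,w')$, where $\psi(x,y)=f(x)+g(y)$.*

*Proof.* Since $\alpha\lambda_n\le\theta_n\le\lambda_n/(1-\lambda_n)$, we have $\theta_n\to0$, $\sum\theta_n=\infty$ and $\chi_n/\theta_n\to0$. Fix $\varepsilon>0$. We claim that, for some integer $k\ge1$,
$$\tau_{n+1}\le\max\{\varepsilon,\ \tau_n-\theta_n/k\}\qquad\text{for all } n\ge k. \tag{3.8}$$

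Suppose not, and for each $k$ choose $n_k\ge k$ at which the inequality fails. In the proof of the claim, $n=n_k$ and all limits are taken as $k\to\infty$. We have $\tau_{n+1}>\varepsilon$ and $\tau_{n+1}>\tau_n-\theta_n/k$. Dividing (3.2) by $\theta_n$ therefore gives
$$\frac\kappa{\theta_n}\Delta_n^2+\mu s_n^2\le\langle\mathbf u_n-\mathbf p,\hat{\mathbf w}-\hat{\mathbf p}\rangle+\frac{\chi_n}{\theta_n}(\Delta_n+s_n)+\frac1k. \tag{3.9}$$
The left side is at least a fixed positive multiple of $(\Delta_n+s_n)^2$. The right side is at most a fixed multiple of $1+\Delta_n+s_n$. Hence $\Delta_n+s_n$ is bounded. The right side is then bounded as well, so $\Delta_n^2=O(\theta_n)$ and $\Delta_n\to0$.

By reflexivity, we may pass to a subsequence along which $\mathbf u_n\rightharpoonup\mathbf z$. Since $\Delta_n\to0$, we also have $\mathbf a_n\rightharpoonup\mathbf z$ and $\mathbf d_n\rightharpoonup\mathbf z$, together with
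$$\|A\mathbf a_n\|\to0,\qquad\|\mathbf d_n-\mathbf t_{m,n}\|\to0,\qquad\|\mathbf u_n-\mathbf v_{i,n}\|\to0.$$
The first limit gives $A\mathbf z=0$. The second gives $\mathbf z\in EP(\mathbf H_m)$ by Lemma 2.2(ii). The third gives $\mathbf z\in F(\mathbf T_i)$ by demiclosedness. Thus $\mathbf z\in\Omega$.

The right side of (3.9) now tends to $\langle\mathbf z-\mathbf p,\hat{\mathbf w}-\hat{\mathbf p}\rangle$, which is nonpositive by (2.2). Hence $s_n\to0$, and $\|\mathbf x_{n+1}-\mathbf p\|\le\Delta_n+s_n\to0$. By continuity of $D_\psi(\mathbf p,\cdot)$, we get $\tau_{n+1}\to0$. This contradicts $\tau_{n+1}>\varepsilon$ and proves (3.8).

If $\tau_{n+1}>\varepsilon$ held for every $n\ge k$, then (3.8) and $\sum\theta_n=\infty$ would force $\tau_n\to-\infty$. So $\tau_n\le\varepsilon$ for some $n>k$, and by (3.8) for every later $n$. As $\varepsilon$ was arbitrary, $\tau_n\to0$, and (1.2) gives $\mathbf x_n\to\mathbf p$. ∎

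## 4. Application

Dropping the assumption on the conjugates admits further examples. On $\ell^s$ with $1<s<2$, the function $\frac12\|\cdot\|^2$ satisfies (1.2) with $\mu=s-1$ (see [3]). Its gradient is uniformly continuous on bounded sets because $\ell^s$ is uniformly smooth. This gradient is not Lipschitz, so the function satisfies (C2) but not assumption (A2) of [18]. It may be used in the following result on the multiple-sets split equality feasibility problem.

**Corollary 4.1.** *Assume (C1), (C2), (C6) and (C7), with $C=E_1$ and $D=E_2$. Let $C_i\subseteq E_1$ and $Q_i\subseteq E_2$ be closed convex sets such that*
$$\Upsilon=\Big\{(p,q)\in\bigcap_iC_i\times\bigcap_iQ_i:Sp=Kq\Big\}\ne\emptyset.$$
*Take $H_{1,i}=H_{2,i}=0$, $T_i=P^f_{C_i}$ and $G_i=P^g_{Q_i}$. Then every sequence produced by Algorithm 3.1 converges in norm to $P^\psi_\Upsilon(w,w')$.*

*Proof.* The resolvents are the identity mappings. The projections have fixed point sets $C_i$ and $Q_i$, and they satisfy (1.3) by (2.2) and (2.3). Demiclosedness holds because these sets are weakly closed. Theorem 3.1 applies with $\Omega=\Upsilon$. ∎

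## 5. Numerical Examples

The following exact computations justify corrections (a)–(c) of Remark 3.1. They play no part in the proof of Theorem 3.1.

In all three, take $E_2=E=\mathbb R$, $g(y)=y^2/2$, $D=\{0\}$, $H_{2,i}=0$, $G_i0=\{0\}$ and $S=K=0$. Then $y_n=0$ for all $n$. Also take $C=E_1$, $w=0$ and
$$\lambda_n=\frac1{n+19},\quad\chi_n=\lambda_n^2,\quad r_n=1,\quad\alpha_{i,n}=\frac1{N+1},\quad\beta_{2,i}=\frac1N.$$

**Example 5.1** (a zero weight). Let $E_1=\mathbb R$, $f(x)=x^2/2$, $N=2$ and $T_ix=\{x\}$. Take $H_{1,1}=0$ and $H_{1,2}(x,y)=(x-1)(y-x)$, with weights $1$ and $0$. Then $\Omega=\{(1,0)\}$, but $x_0=x_1=0$ gives $x_n=0$ for all $n$.

**Example 5.2** (the printed inertial rule). Let $E_1=\mathbb R$, $f(x)=x^2/2$, $N=1$, $T_1x=\{x\}$ and $H_{1,1}=0$. Since $y_n=y_{n-1}$, the rule [18, (3.1)] permits $\sigma_n=\sigma=6$. Then
$$x_{n+1}=(1-\lambda_n/2)(7x_n-6x_{n-1}).$$
Starting from $x_0=0$ and $x_1=1$, induction gives $x_{n+1}\ge2x_n$, so the sequence diverges.

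**Example 5.3** (the printed order of arguments). Let $E_1=\mathbb R^2$, $N=1$, $H_{1,1}=0$, $\sigma_n=0$ and
$$f(s,t)=\phi(s)+\phi(t),\qquad\phi(t)=\tfrac12t^2+\tfrac92\max\{t-2,0\}^2.$$
Both $f$ and $f^*$ are strongly convex. Moreover, $\phi(2.1)=2.25$ and $\phi'(2.1)=3$. For $0.95\le s\le1$, define
$$T_1(s,2s)=[0,2.1]\times\{0\},\qquad T_1(2s,s)=\{0\}\times[0,2.1],$$
and let $T_1x=\{0\}$ elsewhere. Since $\operatorname{dist}(x,T_1x)\ge\|x\|/2$, we have $F(T_1)=\{0\}$, and $I-T_1$ is demiclosed at zero.

For the Bregman–Hausdorff distance $\mathcal H$ of [18, (1.7)], the printed condition holds:
$$\mathcal H(T_10,T_1x)=\max_{v\in T_1x}f(v)\le f(x)=D_f(x,0).$$
Indeed, $f(s,2s)=f(2s,s)=2.5s^2>2.25$ for $0.95\le s\le1$.

If $x_n=(1,2)$, then $u_n=(1-\lambda_n)(1,2)$, and we may choose $w_{1,n}=(2.1,0)$. This gives
$$\nabla f(x_{n+1})=\tfrac12(1,2)+\tfrac12(3,0)=(2,1),$$
so $x_{n+1}=(2,1)$. By symmetry, the iterates can alternate between $(1,2)$ and $(2,1)$ forever.

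## 6. Conclusions

With the corrections in Remark 3.1, the convergence theorem of [18] follows from the single inequality (3.2). Its quadratic terms supply boundedness and force all residuals to vanish along the one subsequence that has to be examined. The argument uses only monotonicity of the bi-functions and existence of their resolvents. It also replaces strong convexity of $f^*$ and $g^*$ by uniform continuity of $\nabla f$ and $\nabla g$ on bounded sets.
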